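# A Short Convergence Proof for a Distributed Algorithm for Solving a Linear Algebraic Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mou, Liu and Morse introduced an algorithm with which $m$ agents solve a solvable linear equation $Ax=b$, each agent knowing some of its rows and starting from a solution of those rows. Their main theorem states that if the time-varying directed neighbor graphs are repeatedly jointly strongly connected, then all estimates converge exponentially fast to one solution. A short, self-contained proof of this theorem is given. It is shown, from the Pythagorean identity and the triangle inequality, that the smallest ball which is centered at a solution and contains all estimates shrinks geometrically. Unique and nonunique solutions are treated together, and no matrix products or consensus theorems are used. The proof yields an explicit rate in terms of $m$, the connectivity period and a condition number of $A$. Short proofs are also given of the converse, for non-redundant agents and convergence uniform in the starting time, and of the weaker sufficient conditions of Liu, Morse, Nedić and Başar.

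**Index Terms.** Distributed Algorithms; Linear Equations; Constrained Consensus.

## I. Introduction

When the rows of a linear equation are spread over a network, a natural way to solve it is for each agent to average its neighbors' estimates and project the result onto the solution set of its own rows. Mou, Liu and Morse [1] proved that this works exponentially fast for every solvable equation, provided the network is repeatedly jointly strongly connected. The algorithm takes one line to state, but its analysis in [1] takes many pages. The purpose of this paper is to prove the same theorem in about one page.

## II. The Problem

There are $m>1$ agents. Agent $i$ knows a real pair $(A_i,b_i)$ and holds an estimate $x_i(t)\in\mathbb R^n$ at each time $t=1,2,\ldots$. Stacking the $A_i$ and the $b_i$ gives $A$ and $b$. Put
$$\mathcal X_i=\{x:A_ix=b_i\},\qquad \mathcal X=\{x:Ax=b\}=\bigcap_{i=1}^m\mathcal X_i .$$
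We assume throughout that $\mathcal X$ is nonempty. Nothing else is assumed about $A$.

At time $t$, agent $i$ receives $x_j(t)$ for each $j$ in its neighbor set $\mathcal N_i(t)$. This set contains $i$ and has $m_i(t)$ elements. The neighbor graph $\mathbb N(t)$ has an arc from $j$ to $i$ when $j\in\mathcal N_i(t)$. The problem is to show that the algorithm of §III drives all estimates to one point of $\mathcal X$ exponentially fast.

The proof in [1] studies products of $mn\times mn$ matrices in a mixed matrix norm. It expands their blocks as polynomials in the agents' projections and constructs a monomial containing every projection. This settles the case of a unique solution. The general case needs a further decomposition and the convergence theorem for unconstrained consensus. Liu, Morse, Nedić and Başar [2] weaken the connectivity hypothesis, keeping both the norm and the decomposition.

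Another approach is to view the algorithm as a case of the projected consensus method of Nedić, Ozdaglar and Parrilo [3], whose analysis requires doubly stochastic weights. So does the analysis for random graphs in [7]. Nedić and Liu [4] remove this requirement and obtain a geometric rate under a regularity condition on the constraint sets. They assume that every graph is rooted and that there is an absolute probability sequence bounded away from zero, with which they weight a quadratic Lyapunov function. Proskurnikov and Cao [6] deduce convergence, without a rate, from a consensus theorem for recurrent inequalities.

The work closest to ours is that of Fullmer and Morse [5]. They use strict convexity to show that sufficiently long compositions of updates are paracontractions in a maximum norm. A convergence theorem for paracontractions then gives convergence for a class of nonlinear maps, with no rate stated.

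Compared with these arguments, the proof given here

1. uses no products of matrices and no auxiliary weight sequence;
2. does not distinguish between unique and nonunique solutions;
3. invokes no convergence theorem for consensus or for paracontractions;
4. computes the contraction factor directly, instead of inferring its existence from compactness.

Several ingredients are borrowed. Lemma 1 below is a quantitative form of the strict convexity mechanism of [5]. Exact quadratic decrements, estimated along a path and combined with an error bound, are used in [4]. The invariance of balls centered at solutions is well known; see [5] and, for continuous time, [8]. Shrinking enclosing sets are a standard tool for consensus [9], and our counting arguments on graphs are those of [10]. Inequality (9) is the elementary case of Hoffman's error bound [11]. What we add is the estimate (7), which bounds the distance between two estimates by the depth of the later one inside an invariant ball, and its application to the *smallest* such ball.

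## III. The Algorithm

Let $P_i$ be the orthogonal projection on $\ker A_i$. In the algorithm of [1], agent $i$ chooses any $x_i(1)\in\mathcal X_i$ and then sets
$$x_i(t+1)=x_i(t)+P_i\big(\bar x_i(t)-x_i(t)\big),\qquad \bar x_i(t)=\frac1{m_i(t)}\sum_{j\in\mathcal N_i(t)}x_j(t). \tag{1}$$
Each increment lies in $\ker A_i$, and $\bar x_i(t)-x_i(t+1)=(I-P_i)(\bar x_i(t)-x_i(t))$. Hence for all $t\ge1$,
$$x_i(t)\in\mathcal X_i\qquad\text{and}\qquad \bar x_i(t)-x_i(t+1)\perp\ker A_i . \tag{2}$$

## IV. Organization

The main results are stated in §V and proved in §VI. The whole proof of the main theorem consists of the opening of §VI together with §VI-A and §VI-C. The converse is proved in §VI-B, and weaker connectivity is treated in §VII.

The idea is easiest to see in an extreme case. Enclose the estimates in the smallest ball centered at a solution. No estimate ever leaves this ball. A later estimate can lie on its boundary only if it equals every earlier estimate which has influenced it. Once all agents have influenced it, such an estimate solves every agent's equation, and all the original estimates were equal to it. The smallest ball then had radius zero. The proof is this observation with "equals" replaced by "is close to."

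### A. Notation

We write $\mathbf m=\{1,\ldots,m\}$ and $|\cdot|$ for the Euclidean norm. Balls are closed. Let
$$\kappa=|A^\dagger|_2\,|A|_F ,$$
where $A^\dagger$ is the Moore–Penrose inverse, $|\cdot|_2$ the spectral norm and $|\cdot|_F$ the Frobenius norm. This is the scaled condition number familiar from the randomized Kaczmarz method [12]. It equals $0$ if $A=0$. The *radius* of the estimates at time $t$ is
$$r(t)=\min_{y\in\mathcal X}\ \max_{i\in\mathbf m}|x_i(t)-y| .$$
The minimum is attained because $\mathcal X$ is closed and nonempty and the function minimized is continuous and coercive.

For $s\le t$ we write $(j,s)\to(i,t)$ if there are agents $j=i_s,i_{s+1},\ldots,i_t=i$ such that $i_\tau\in\mathcal N_{i_{\tau+1}}(\tau)$ for $s\le\tau<t$. Such a sequence is called a route in [1]. The *composition* $\mathbb N[s,t)$ of $\mathbb N(s),\ldots,\mathbb N(t-1)$ is the graph with an arc from $j$ to $i$ exactly when $(j,s)\to(i,t)$.

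## V. Synchronous Operation

As in [1], the neighbor graphs are *repeatedly jointly strongly connected* if there are positive integers $l$ and $\tau_0$ such that the composition over each *block* $[\tau_0+kl,\ \tau_0+(k+1)l)$, $k\ge0$, is strongly connected. The main theorem of [1] is the following.

**Theorem 1.** *Suppose that $Ax=b$ has a solution, that $x_i(1)\in\mathcal X_i$ for each $i$, and that the agents update by (1). If the neighbor graphs are repeatedly jointly strongly connected, then there are a solution $x^*$ and a positive $\lambda<1$ such that $|x_i(t)-x^*|=O(\lambda^t)$ for every $i$.*

The converse concerns *non-redundant* agents. This means that $\bigcap_{j\in J}\ker A_j\ne\ker A$ for every nonempty proper subset $J$ of $\mathbf m$.

**Theorem 2.** *Suppose that $Ax=b$ has a solution and that the agents are non-redundant. Suppose there are $C>0$, $\lambda\in(0,1)$ and a positive integer $\tau_0$ such that, whenever (1) is started at a time $s\ge\tau_0$ from any states $x_i(s)\in\mathcal X_i$,*
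$$\operatorname{dist}(x_i(t),\mathcal X)\le C\lambda^{t-s}r(s),\qquad t\ge s,\ i\in\mathbf m .$$
*Then the neighbor graphs are repeatedly jointly strongly connected.*

This is Theorem 2 of [1] with the uniformity in $s$, which the proof there uses, made explicit. Uniformity cannot be dropped. Take $m=n=2$, $A=I$ and $b=0$, with agent $i$ holding row $i$. Let the graph be complete, except at the times $2^k\le t<2^k+k$, $k\geq1$, when it has only self-arcs. Each complete step halves both estimates, and only $O(\log^2t)$ of the first $t$ steps are idle. Convergence from time $1$ is therefore exponential, although the idle periods are arbitrarily long.

The proof of Theorem 1 also gives a uniform rate.

**Corollary 1.** *Under the hypotheses of Theorem 1, put $T=ml$ and*
$$\lambda=\left(1-\frac1{(1+\kappa)^2(2m)^T}\right)^{1/(2T)} . \tag{3}$$
*Then $|x_i(t)-x^*|\le2\lambda^{t-s-T}r(s)$ for all $i\in\mathbf m$ and all $t\ge s\ge\tau_0$.*

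The rate bound in [1] is stated for a unique solution and graphs which are all strongly connected. It involves a maximum over products of projections, whose relation to a condition number is left open there. Bound (3) needs neither restriction and involves a condition number directly. We do not claim that it is sharp, or that it always improves on the bounds of [1] and [2].

## VI. Analysis

Everything rests on one identity. Let $y\in\mathcal X$ and $z=x_i(t+1)$. Expand
$$|x_k(t)-y|^2=|x_k(t)-z|^2+2(x_k(t)-z)'(z-y)+|z-y|^2$$
and average over $k\in\mathcal N_i(t)$. The cross terms average to $2(\bar x_i(t)-z)'(z-y)$. This vanishes by (2), since $z-y\in\ker A_i$. Thus
$$|x_i(t+1)-y|^2=\frac1{m_i(t)}\sum_{k\in\mathcal N_i(t)}\Big(|x_k(t)-y|^2-|x_k(t)-x_i(t+1)|^2\Big). \tag{4}$$
In particular, *a ball centered at a solution which contains all estimates at one time contains them at all later times.* Consequently $r(t)$ is nonincreasing.

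### A. Repeated Joint Strong Connectivity is Sufficient

The key technical fact, proved in §VI-C, is that the radius shrinks by a fixed factor once every agent has influenced every other.

**Proposition 1.** *Let $T\geq 1$ and let $\lambda$ be given by (3). If $(j,s)\to(i,s+T)$ for all $i,j\in\mathbf m$, then*
$$r(s+T)\le\lambda^Tr(s). \tag{5}$$

**Proof of Theorem 1 and Corollary 1:** Let $T=ml$, and fix $s\ge\tau_0$ and $j\in\mathbf m$. Because of the self-arcs, the set $\{i:(j,s)\to(i,t)\}$ never loses a member as $t$ increases. Unless it is already $\mathbf m$, it gains a member across each block, since in a strongly connected graph some arc leaves every nonempty proper set of vertices. The interval $[s,s+T)$ contains at least $m-1$ whole blocks, so the set equals $\mathbf m$ at time $s+T$.

Hence (5) holds for all $s\ge\tau_0$. Since $r$ is nonincreasing,
$$r(t)\le\lambda^{t-s-T}r(s),\qquad t\ge s\ge\tau_0 .$$
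All estimates from time $t$ on lie in one ball of radius $r(t)$, and $r(t)\to0$. The $m$ sequences are therefore Cauchy with a common limit $x^*$, and $|x_i(t)-x^*|\le2r(t)$. By (2), $x^*$ lies in each of the closed sets $\mathcal X_i$, so $Ax^*=b$. ∎

### B. Repeated Joint Strong Connectivity is Necessary

The obstruction is the one found in [1]: a group of agents which hears nothing from outside can remain at a wrong answer.

**Proof of Theorem 2:** Choose $l\geq1$ with $C\lambda^l<1$. Suppose that $\mathbb N[s,s+l)$ is not strongly connected for some $s\ge\tau_0$. Then there is a nonempty proper set $J\subset\mathbf m$ which no arc of this graph enters from outside. Because of the self-arcs, the same is true of each of $\mathbb N(s),\ldots,\mathbb N(s+l-1)$.

By non-redundancy, $\bigcap_{j\in J}\ker A_j$ contains a unit vector $v$ orthogonal to $\ker A$. Take $y\in\mathcal X$. At time $s$, start the agents in $J$ at $y+v$ and the others at $y$, so that $r(s)\le1$. By (1), the agents in $J$ are still at $y+v$ at time $s+l$. This point is at distance $1$ from $\mathcal X=y+\ker A$, contradicting $C\lambda^l<1$. ∎

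### C. Justification for Proposition 1

Fix $s$, and let $y\in\mathcal X$ attain the minimum which defines $r=r(s)$. By the invariance noted after (4), we may define the *depth* of agent $i$'s estimate in the ball of radius $r$ about $y$ to be
$$h_i(t)=\sqrt{r^2-|x_i(t)-y|^2},\qquad t\ge s. \tag{6}$$
Put $c=\sqrt{2m}$. An estimate of small depth is close to every estimate at time $s$ which has influenced it.

**Lemma 1.** *If $(j,s)\to(i,t)$, then*
$$|x_i(t)-x_j(s)|\le c^{\,t-s}h_i(t). \tag{7}$$

**Proof of Lemma 1:** Subtracting both sides of (4) from $r^2$ gives
$$h_i(t+1)^2=\frac1{m_i(t)}\sum_{k\in\mathcal N_i(t)}\Big(h_k(t)^2+|x_k(t)-x_i(t+1)|^2\Big).$$
Keep one term of this sum, and use $m_i(t)\le m$ and $(p+q)^2\le2(p^2+q^2)$. The result is
$$h_k(t)+|x_k(t)-x_i(t+1)|\le c\,h_i(t+1),\qquad k\in\mathcal N_i(t). \tag{8}$$
We now use induction on $t$. If $t=s$, then $i=j$ and (7) is trivial. If $(j,s)\to(i,t+1)$, then $(j,s)\to(k,t)$ for some $k\in\mathcal N_i(t)$. By the inductive hypothesis, the inequality $c\ge1$, and (8),
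$$|x_i(t+1)-x_j(s)|\le|x_i(t+1)-x_k(t)|+c^{\,t-s}h_k(t)\le c^{\,t+1-s}h_i(t+1).\qquad∎$$

**Proof of Proposition 1:** Fix $i$, and put $z=x_i(s+T)$, $h=h_i(s+T)$ and $\delta=c^Th$. By Lemma 1, $z$ is within $\delta$ of every $x_j(s)$. Since $A_jx_j(s)=b_j$,
$$|Az-b|^2=\sum_{j=1}^m\big|A_j(z-x_j(s))\big|^2\le|A|_F^2\,\delta^2 .$$
The point $w=z-A^\dagger(Az-b)$ is a solution, because $Az-b$ lies in the image of $A$. It satisfies
$$|z-w|\le\kappa\delta. \tag{9}$$
So the ball of radius $(1+\kappa)\delta$ about the solution $w$ contains every $x_j(s)$. By the minimality of $r$, we have $r\le(1+\kappa)c^Th$. Therefore
$$|x_i(s+T)-y|^2=r^2-h^2\le\left(1-\frac1{(1+\kappa)^2c^{2T}}\right)r^2=\lambda^{2T}r^2 .$$
This holds for every $i$, which proves (5). ∎

The proof of Theorem 1 is now complete.

Equal weights play no special role. Suppose $\bar x_i(t)$ is any convex combination of the neighbors' estimates in which each neighbor has weight at least $\alpha>0$. Then (4) holds with these weights and (8) holds with $c=\sqrt{2/\alpha}$. Theorem 1 and Corollary 1 follow, with $2/\alpha$ in place of $2m$ in (3).

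## VII. Weaker Connectivity

Lemma 1 also yields the sufficiency statements in Theorems 1 and 2 of [2]. Following that paper, call a nonempty set $J\subset\mathbf m$ *fully populated* if $\bigcap_{j\in J}\ker A_j=\ker A$. A graph is *$\mathcal D$-connected* if every nonempty set which is not fully populated is entered by an arc from outside. A graph is *rooted* if it has a vertex, called a root, from which all vertices can be reached. The repeated joint versions of these properties are defined by blocks, as in §V.

**Theorem 3.** *Suppose that $Ax=b$ has a solution, that $x_i(1)\in\mathcal X_i$ for each $i$, and that the agents update by (1). Suppose the neighbor graphs are repeatedly jointly $\mathcal D$-connected. If the solution is unique, or if the graphs are also repeatedly jointly rooted, then all estimates converge exponentially fast to the same solution.*

**Proof of Theorem 3:** Choose $T$ so that, for all large $s$, the interval $[s,s+T)$ contains $m-1$ whole $\mathcal D$-connected blocks and, in the rooted case, $m(m-1)$ whole rooted blocks. Fix such an $s$. Keep the notation of §VI-C, and put $z_i=x_i(s+T)$ and $h_i=h_i(s+T)$.

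As $t$ decreases from $s+T$ to $s$, the set $\{j:(j,t)\to(i,s+T)\}$ never loses a member. It gains one across each $\mathcal D$-connected block until it is fully populated. Its value $J_i$ at $t=s$ is therefore fully populated, so the equations of the agents in $J_i$ have solution set $\mathcal X$. Applying the derivation of (9) to these equations alone gives
$$\operatorname{dist}(z_i,\mathcal X)\le\bar\kappa c^Th_i ,$$
where $\bar\kappa$ is the largest scaled condition number of a fully populated subsystem.

Put $K=(1+\bar\kappa)c^T$. We claim that a single solution $w$ satisfies $|z_i-w|\le Kh_i$ for all $i$. If the solution is unique, this is immediate. In the rooted case, some agent $p$ is a root for at least $m-1$ of the rooted blocks. The set $\{i:(p,s)\to(i,t)\}$ grows across each of these blocks until it is $\mathbf m$, so $p\in J_i$ for all $i$. Let $w$ be the orthogonal projection of $x_p(s)$ on $\mathcal X$. Since this projection is nonexpansive, Lemma 1 gives
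$$|z_i-w|\le\operatorname{dist}(z_i,\mathcal X)+|z_i-x_p(s)|\le Kh_i ,$$
which proves the claim.

Now let $\theta=K^{-2}$ and $y^+=(y+\theta w)/(1+\theta)\in\mathcal X$. By convexity and (6),
$$(1+\theta)|z_i-y^+|^2\le|z_i-y|^2+\theta|z_i-w|^2\le|z_i-y|^2+h_i^2=r^2 .$$
Thus $r(s+T)\le(1+\theta)^{-1/2}r(s)$ for all large $s$. The proof ends as in §VI-A. ∎

## VIII. Concluding Remarks

For a solvable equation and repeatedly jointly strongly connected graphs, exponential convergence of the algorithm of [1] follows from one identity, one induction along a route, and the minimality of an enclosing ball. The mixed matrix norm estimates which serve as tools in [1] are bypassed and have not been reproved. We have not considered the tracking and least squares variants of the algorithm. The factor $(2m)^T$ in (3) comes from the worst possible route, and it would be of interest to know for which classes of graphs it can be replaced by a polynomial in $m$ and $l$.
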